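# Convergence Theorems for SART with View-Dependent Diagonal Scaling in Divergent-Beam Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous algebraic reconstruction technique (SART) of Andersen and Kak scales the correction from each view by the column sums of that view. Censor and Elfving [*SIAM J. Matrix Anal. Appl.*, 24 (2002), pp. 40–58] proved convergence for a version with one common scaling and left the original iteration unanalyzed. We prove that the original iteration converges for consistent full-circle fan-beam data on an $N\times N$ pixel grid, in the strip model, when $N$ is large and the numbers of views and of detector cells are at least constant multiples of $N$. With independent random views and any fixed relaxation parameter in $(0,2)$, each sweep reduces the mean square error by a factor independent of $N$. With small relaxation, every order of the views converges.

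For the continuous model, with initial error in a suitable space, we prove convergence under every almost cyclic control (i) for coplanar sources and (ii) for arbitrary sources, if the unknown is scaled by a Lorentzian window on the whole space. In case (ii), SART is an orthogonal projection method for a Sobolev seminorm. Finally, two sources facing each other across the object make the continuous fan-beam iteration exponentially unstable in $L^2$, so the first result needs the number of views to grow with $N$.

**Key words.** simultaneous algebraic reconstruction technique, block-iterative algorithms, diagonal scaling, oblique projections, fan-beam tomography, cone-beam tomography

**AMS subject classifications.** 65F10, 65R32, 44A12, 92C55

## 1. Introduction

SART [1] processes a tomographic system one view at a time, and divides the correction of each pixel by the column sum of the current view. Its diagonal scaling therefore changes at every step. Censor and Elfving [3, Example 7.2] wrote down this iteration, their (7.12), but analyzed a simplified one with a common scaling. A common scaling also underlies the convergence theorems of Jiang and Wang [10] and of Censor, Elfving, Herman, and Nikazad [4]. With a divergent beam, however, the scalings of different views stay far apart no matter how fine the discretization is. We know of no earlier convergence proof for the original iteration in this geometry.

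Our main result, Theorem 4.1, gives such a proof for sufficiently sampled full-circle fan-beam scans in the strip model. Under random control the rate has optimal order, and it exceeds that of the fully simultaneous method by a factor proportional to the number of pixels per side. Theorem 6.1 extends the estimate to inconsistent data. Theorem 4.2 treats the continuous model in any dimension under deterministic control, for coplanar sources or with a Lorentzian window. Theorem 4.3 exhibits an instability which shows that a sampling condition is needed in Theorem 4.1. The cases left open are listed at the end of section 7.

## 2. SART: Motivation and review

Let a nonnegative system $Ax=b$ be divided into blocks $A_tx=b^t$, $t=1,\dots,T$, with no zero rows or columns. Let $D_t$ and $M_t$ be the diagonal matrices of reciprocal column sums and reciprocal row sums of $A_t$.

**Algorithm 2.1** (SART; see [1] and [3, (7.12)]).

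**Initialization:** Choose any $x^0\in\mathbb R^n$.

**Iterative Step:** For a control sequence $\{t(k)\}$ and relaxation parameters $\{\lambda_k\}$, put
$$x^{k+1}=x^k+\lambda_kD_{t(k)}A_{t(k)}^{\top}M_{t(k)}\big(b^{t(k)}-A_{t(k)}x^k\big).\tag{2.1}$$

For $0<\lambda_k<2$, a step with block $t$ does not increase the error in the norm defined by $D_t^{-1}$. If all the $D_t$ coincide, this gives Fejér-monotonicity, on which the proofs in [3] rest. Otherwise each step has its own norm, and the argument breaks down.

One may instead regard $D_tA_t^\top$ as an unmatched backprojector. Such methods can fail to converge; see Zeng and Gullberg [16] and Dong et al. [6]. For randomized single-row methods, Lorenz, Rose, and Schöpfer [11] extended the analysis of Strohmer and Vershynin [15] by assuming that a certain averaged matrix is positive definite. The main work in Theorem 4.1 is to prove a block inequality of this kind, uniformly in the resolution.

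The cancellation behind that inequality is familiar from analytic reconstruction. On a full circle each line is measured from both ends, and the distances from a point to the two ends have a constant sum; see Gullberg [7] and Dennerlein et al. [5]. We show that the cancellation survives sampling and the singular normalization by ray length.

## 3. The divergent-beam models

Divide $\Omega=(-1,1)^2$ into $n=N^2$ square pixels $\Omega_j$ of side $h=2/N$. We identify vectors in $\mathbb R^n$ with *pixel functions*, which are constant on each pixel and zero outside $\Omega$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$.

Fix $R>\sqrt2$ and put $s(\beta)=R(\cos\beta,\sin\beta)$. For $|\alpha|<\pi/2$, let $\Lambda(\beta,\alpha)$ be the ray from $s(\beta)$ with direction $-(\cos(\beta+\alpha),\sin(\beta+\alpha))$. Take $T$ views $\beta_t=2\pi t/T$, and divide $(-\pi/2,\pi/2)$ into detector cells $I_i$ of equal length $\Delta$.

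**Definition 3.1.** The *fan-beam strip matrix* has blocks $A_t=(a^t_{ij})$, where
$$a^t_{ij}=\frac1\Delta\int_{I_i}\operatorname{length}\big(\Lambda(\beta_t,\alpha)\cap\Omega_j\big)\,d\alpha,$$
and zero rows are deleted.

Put $r(\beta,y)=|y-s(\beta)|$, $r_t=r(\beta_t,\cdot)$, and $d\mu_t=dy/r_t$. The *wedge* $W_{ti}$ is the part of $\Omega$ covered by the rays of view $t$ with $\alpha\in I_i$. Polar coordinates give $a^t_{ij}=\mu_t(W_{ti}\cap\Omega_j)/\Delta$. In particular, $D_t$ is approximately proportional to $r_t$.

Let $E_t$ replace a function by its $\mu_t$-mean on each wedge of view $t$, and let $\Pi_t$ replace it by its $\mu_t$-mean on each pixel. Then
$$B_t:=D_tA_t^\top M_tA_t=\Pi_tE_t.\tag{3.1}$$

Letting $h,\Delta\to0$ leads to the case $w=1$ of the next scheme. Here $\Omega\subseteq\mathbb R^d$, $d\ge2$, is open and convex, $s_1,\dots,s_T$ are distinct sources, and $w>0$ is a fixed *window*. Using a window amounts to applying SART after one fixed scaling of the columns.

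**Algorithm 3.1** (continuous SART).

**Initialization:** Choose a function $x^0$ on $\Omega$.

**Iterative Step:** With $\Lambda$ the part in $\Omega$ of the line through $s_{t(k)}$ and $y$, put
$$x^{k+1}(y)=x^k(y)+\lambda_k\,w(y)\,\frac{\int_\Lambda x^*-\int_\Lambda x^k}{\int_\Lambda w},$$
where the integrals of the object $x^*$ are the data.

The error $e^k=(x^k-x^*)/w$ satisfies
$$e^{k+1}=e^k-\lambda_kP_{t(k)}e^k,\qquad P_te(y)=\frac{\int_\Lambda ew}{\int_\Lambda w}.\tag{3.2}$$
Each $P_t$ is an oblique projection in $L^2(\Omega)$. This distinguishes SART from Kaczmarz's method for divergent beams [8], which uses orthogonal projections.

## 4. The convergence theorems

We call the control *random* if the $t(k)$ are independent and uniformly distributed on $\{1,\dots,T\}$. We call it *almost cyclic* if, for some fixed integer $K$, any $K$ consecutive terms include every index. Relaxation parameters are deterministic throughout.

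**Theorem 4.1.** *Let $R>\sqrt2$ and $0<\epsilon<1$. There are $\eta,h_0,c>0$, depending only on $R$ and $\epsilon$, with the following property. If*
$$h\le h_0,\qquad 2\pi/T\le\eta h,\qquad \Delta\le\eta h,\tag{4.1}$$
*then the fan-beam strip matrix has full column rank, and Algorithm 2.1 with $b=Ax^*$ behaves as follows for every $x^0$.*

(i) *If the control is random and $0<\lambda_k\le2-\epsilon$, then*
$$\mathbb E\|x^k-x^*\|^2\le\prod_{i<k}(1-c\lambda_ih)\,\|x^0-x^*\|^2.$$

(ii) *If each successive sweep of $T$ steps uses every view once, in any order, and $\lambda_k=\lambda\in(0,c/T]$, then $x^k\to x^*$ and*
$$\|x^{kT}-x^*\|^2\le(1-c\lambda Th)^k\|x^0-x^*\|^2.$$

In (i), with $\lambda_k=\lambda$, every $T$ steps multiply the bound by at most $\exp(-2\pi c\lambda/\eta)$, whatever the resolution. The fan angle need not be small.

For Algorithm 3.1 we consider two settings, each with its own space $\mathcal H$.

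**(P) Coplanar sources.** Here $\Omega$ is bounded, $w=1$, and the sources lie outside $\overline\Omega$ in the hyperplane $y_d=0$. We take $\mathcal H=L^2(\Omega,|y_d|^{1-d}dy)$, with norm $|\cdot|_*$.

**(L) Lorentzian window.** Here $\Omega=\mathbb R^d$, $w(y)=(\rho^2+|y|^2)^{-1}$ with $\rho>0$, and the sources are arbitrary. The map $y\mapsto\pm(y,\rho)/\sqrt{\rho^2+|y|^2}$ identifies functions on $\mathbb R^d$ with even functions on the sphere $\mathbb S^d$. We let $\mathcal H$ consist of the even functions in $H^{(d-1)/2}(\mathbb S^d)$. If $u=\sum u_l$ is the expansion in spherical harmonics of degree $l$, put
$$|u|_*^2=\sum_{l\ge2}\gamma_l\|u_l\|^2_{L^2(\mathbb S^d)},\qquad \gamma_l=\frac{\Gamma(\frac{l+d-1}2)\,\Gamma(\frac{l+d+1}2)}{\Gamma(\frac l2)\,\Gamma(\frac l2+1)}.\tag{4.2}$$
Since $\gamma_l\asymp l^{d-1}$, this is a Hilbert norm on $\mathcal H$ modulo constants. For $d=3$ we have $\gamma_l=l(l+2)/4$, so $|u|_*^2=\frac14\int_{\mathbb S^3}|\nabla u|^2$.

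**Theorem 4.2.** *In setting* (P) *or* (L)*, assume that $e^0\in\mathcal H$, that the control is almost cyclic, and that $0<\epsilon\le\lambda_k\le2-\epsilon$. Then $|e^k|_*$ is nonincreasing and $e^k$ converges in $\mathcal H$. The corresponding limit of $x^k$ matches the data of every view. It is the unique minimizer of $|(x-x^0)/w|_*$ among the functions $x\in x^0+w\mathcal H$ that do so.*

**Theorem 4.3.** *Let $d=2$ and $w=1$, let $\Omega$ be bounded, and let the sources lie outside $\overline\Omega$. Suppose that the line through $s_1$ and $s_2$ meets $\Omega$ and contains no other source. If the control is random or almost cyclic and $0<\epsilon\le\lambda_k\le2-\epsilon$, then there are $c>0$ and $\gamma>1$ such that the errors of Algorithm 3.1 satisfy*
$$\sup_{\|e^0\|=1}\mathbb E\|e^k\|^2\ge c\gamma^k\qquad\text{for all }k\ge0.$$

For fixed views, $E_t\to P_t$ and $\Pi_t\to I$ strongly as $h,\Delta\to0$. Hence, for a fixed even $T$, the factor by which Algorithm 2.1 can amplify the mean square error is unbounded as the resolution increases. The condition on $T$ in (4.1) therefore cannot be omitted.

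## 5. Proofs of the convergence theorems

We begin with Theorem 4.1. Until its proof is complete, $C$ denotes positive constants depending only on $R$. We assume the last two inequalities of (4.1), with $\eta\le1$, and put $\delta=\eta h$. Note that $r_t$ lies between $R-\sqrt2$ and $2R$ on $\Omega$.

Let $Z=\mathbb T\times(-\pi/2,\pi/2)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, with measure $d\beta\,d\alpha$. For a weight $\omega(\beta,y)$, define
$$X_\omega u(\beta,\alpha)=\int_{\Lambda(\beta,\alpha)\cap\Omega}\omega(\beta,\cdot)\,u.$$
For a function $g$ on $Z$, let $\tilde g$ be the step function equal to $\Delta^{-1}\int_{I_i}g(\beta_t,\alpha)\,d\alpha$ on the cell $[\beta_t,\beta_{t+1})\times I_i$.

A weight is *admissible* if on $\Omega$ it has the form $\phi(\beta,(y-z)/\ell)$, where $z\in\overline\Omega$, $0<\ell\le1$, and $\phi$ belongs to a fixed bounded subset of $C_c^\infty(\mathbb T\times\mathbb R^2)$. We choose this subset, depending only on $R$, so that $1$, $r$, and the weights (5.6) below are admissible. Write $\|u\|_\sigma$ for the norm of $H^\sigma(\mathbb R^2)$.

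**Lemma 5.1.** *For every pixel function $e$ and every admissible $\omega$,*
$$\sqrt h\,\|e\|\le C\|e\|_{-1/2},\qquad \|e\|_{-1/2}\le C\|X_1e\|_{L^2(Z)},\tag{5.1}$$
$$\|X_\omega e\|_{L^2(Z)}\le C\|e\|_{-1/2},\qquad \|\widetilde{X_\omega e}-X_\omega e\|_{L^2(Z)}\le C\eta^{3/4}\|e\|_{-1/2}.\tag{5.2}$$

*Proof.* The pair $(\beta,\alpha)$ is a smooth coordinate system on the oriented lines at distance less than $R$ from the origin. For $u$ supported in $\overline\Omega$, the Sobolev estimates for the Radon transform [12, section II.5] therefore give
$$\|X_1u\|_{L^2(Z)}\asymp\|u\|_{-1/2},\qquad \|X_1u\|_{H^{3/4}(Z)}\le C\|u\|_{1/4}.$$

Both upper bounds hold uniformly for admissible weights. Indeed, multiplication by a test function is bounded on the homogeneous space $\dot H^\sigma(\mathbb R^2)$ for $|\sigma|<1$, and its norm is unchanged when the test function is translated or dilated. For these $\sigma$, the homogeneous and inhomogeneous norms are equivalent on functions supported in $\overline\Omega$. The dependence of $\phi$ on $\beta$ is handled by expanding it in a rapidly convergent Fourier series.

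A pixel function satisfies $\|e(\cdot+z)-e\|^2_{L^2(\mathbb R^2)}\le C\min\{1,|z|/h\}\|e\|^2$. Integration against $|z|^{-5/2}dz$ gives $\|e\|_{1/4}\le Ch^{-1/4}\|e\|$. Together with $\|e\|\le\|e\|_{-1/2}^{1/3}\|e\|_{1/4}^{2/3}$, this proves (5.1) and the bound $\|e\|_{1/4}\le Ch^{-3/4}\|e\|_{-1/2}$.

On an interval of length at most $\delta$, replacing a function by its mean or by an endpoint value causes an $L^2$ error of at most $C\delta^{3/4}$ times its $H^{3/4}$ seminorm. Apply this in $\alpha$ and in $\beta$, and use that averaging in $\alpha$ is an $L^2$ contraction. For $g=X_\omega e$ this gives $\|\tilde g-g\|_{L^2(Z)}\le C\delta^{3/4}\|g\|_{H^{3/4}(Z)}$. The traces at $\beta_t$ are the actual ray integrals, since $\beta\mapsto g(\beta,\cdot)$ is continuous into $L^2$. Now (5.2) follows. ∎

Fix a pixel function $e$, and put
$$v_t=E_te,\qquad \mathcal D=\frac1T\sum_t\|v_t\|^2,$$
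$$g=X_1e,\qquad g_1=X_re,\qquad L=X_11,\qquad L_1=X_r1.$$
For a nonempty wedge $W$ of view $t$, write $\mu(W)=\mu_t(W)$. Let $v_W$ and $r_W$ be the $\mu_t$-means of $e$ and $r_t$ on $W$. Let $L_W=\mu(W)/\Delta$, which is the value of $\tilde L$ on the corresponding cell. Sums over $W$ run over all views. Since $v_W=\tilde g/\tilde L$ on that cell,
$$\mathcal D\asymp\frac1T\sum_Wv_W^2\,\mu(W)=\frac1{2\pi}\int_{\{\tilde L>0\}}\frac{\tilde g^2}{\tilde L}.\tag{5.3}$$
As $\tilde L\le2\sqrt2$, Lemma 5.1 shows that for $\eta$ sufficiently small, which we assume from now on,
$$\|e\|_{-1/2}^2\le C\mathcal D,\qquad h\|e\|^2\le C\mathcal D.\tag{5.4}$$

Next we collect some geometric facts. Let $p(\beta)$ be the distance from $s(\beta)$ to the union of the four lines containing the sides of $\Omega$, and put $q(\beta)=\min\{1,\delta/p(\beta)\}$. The source circle crosses these lines transversally, so
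$$\int_{\mathbb T}q^2\,d\beta\le C\delta,\qquad\frac1T\sum_tq(\beta_t)^2\le C\delta.\tag{5.5}$$
Call a nonempty wedge *marginal* if one of its two bounding rays misses $\overline\Omega$. Each view has at most two marginal wedges.

**Lemma 5.2.**

(a) *$|L-\tilde L|+|L_1-\tilde L_1|\le Cq(\beta)$ on $Z$.*

(b) *A marginal wedge of view $t$ has diameter at most $Cq(\beta_t)$.*

(c) *There is $C_0=C_0(R)\ge1$ such that every nonmarginal wedge with $C_0L_W<1$ lies within distance $C_0L_W$ of one corner of $\Omega$.*

*Proof.* A ray from $s(\beta)$ that meets a side does so at an angle whose sine is at least $p(\beta)/(2R)$.

(a) Where $p>0$, the entry and exit distances $r_-$ and $r_+$ are thus locally Lipschitz, with constant $C/p$, on the set of rays meeting $\Omega$. They coincide on its boundary. Hence $L=r_+-r_-$ and $L_1=(r_+^2-r_-^2)/2$, extended by zero, obey the same Lipschitz bound. If $p(\beta)\ge2R\delta$, then $p\ge p(\beta)/2$ throughout the cell, and (a) follows. Otherwise it follows from the boundedness of $L$ and $L_1$.

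(b) The closed detector cell contains a ray supporting $\Omega$ at a corner $z$. A point $y\in\Omega$ has distance at least $p(\beta_t)|y-z|/(2R)$ from the line of this ray, and a point of $W$ has distance at most $2R\Delta$ from it. Together with the boundedness of $\Omega$, this proves (b).

(c) Consider a ray of the cell whose chord in $\Omega$ has length $m$. One of the bounding rays makes an angle of at least $\Delta/2$ with it and meets $\overline\Omega$. By convexity, $W$ has area at least $m\Delta/C$. Its area is also at most $2R\Delta L_W$, so $m\le C_0L_W$. A chord shorter than $2$ joins adjacent sides and lies within its own length of their common corner. Since $W$ is connected, all its chords have the same corner. ∎

The obliqueness of $E_t$ is measured by the moments
$$G_W=\int_We\,(r_t-r_W)\,d\mu_t.$$
We first show that short wedges, for which the row normalization is singular, contribute little.

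**Lemma 5.3.** *There is $\ell_*=\ell_*(R)>0$ such that, for $0<\ell\le\ell_*$,*
$$\frac1T\sum_{W:\,L_W<\ell}\frac{G_W^2}{\mu(W)}\le C(\ell+\eta)\mathcal D.$$

*Proof.* Cauchy's inequality gives $G_W^2/\mu(W)\le C(\operatorname{diam}W)^2\|e\|^2$. By Lemma 5.2(b), (5.5), and (5.4), the marginal wedges contribute at most $C\delta\|e\|^2\le C\eta\mathcal D$.

Choose $\ell_*$ with $4C_0\ell_*\le\min\{1,R-\sqrt2\}$. Let $\chi$ be smooth, equal to $1$ on the disc of radius $C_0$, and supported in the disc of radius $2C_0$. For a corner $z$ and $\ell'=2^{-i}\ell$, $i\ge0$, put
$$\omega(\beta,y)=\chi\Big(\frac{y-z}{\ell'}\Big)\,\frac{r(\beta,y)-r(\beta,z)}{\ell'}.\tag{5.6}$$
In the variables $\beta$ and $(y-z)/\ell'$, each derivative of $\omega$ is bounded independently of $\ell'$. So these weights are admissible.

Let $W$ be nonmarginal with $\ell'/2\le L_W<\ell'$, and let $z$ be its corner from Lemma 5.2(c). On the corresponding cell,
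$$G_W=\ell'\Delta\,\widetilde{X_\omega e}-\big(r_W-r_t(z)\big)v_W\,\mu(W),\qquad |r_W-r_t(z)|\le C_0\ell'.$$
Since $\mu(W)\ge\Delta\ell'/2$,
$$\frac{G_W^2}{\mu(W)}\le4\ell'\Delta\,\big(\widetilde{X_\omega e}\big)^2+2C_0^2\ell'^2\,v_W^2\,\mu(W).$$
By (5.2)–(5.4), the wedges belonging to one pair $(z,\ell')$ contribute at most $C\ell'\mathcal D$. Sum over the four corners and over $i$. ∎

The next proposition replaces Fejér-monotonicity. Its second inequality says that the projections $E_t$ are nearly orthogonal on average.

**Proposition 5.4.** *Given $\kappa>0$, if $\eta$ is sufficiently small in terms of $R$ and $\kappa$, then every pixel function $e$ satisfies*
$$\frac1T\sum_t\|E_t(r_te)\|^2\le C\mathcal D,\qquad \Big|\frac1T\sum_t\langle e-v_t,v_t\rangle\Big|\le\kappa\mathcal D.\tag{5.7}$$

*Proof.* On $W$ we have $E_t(r_te)=r_Wv_W+G_W/\mu(W)=\tilde g_1/\tilde L$. Use the first expression and Lemma 5.3 if $L_W<\ell_*$. Use the second, with (5.2) and (5.4), otherwise. This proves the first inequality.

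Since $dy=r_t\,d\mu_t$, the average in the second inequality equals $T^{-1}\sum_Wv_WG_W$. Fix $\ell\le\ell_*$ and a Lipschitz function $\psi$ with values in $[0,1]$, equal to $0$ on $[0,\ell/2]$ and to $1$ on $[\ell,\infty)$. By (5.3), Lemma 5.3, and Cauchy's inequality,
$$\frac1T\sum_W\big(1-\psi(L_W)\big)|v_WG_W|\le C\sqrt{\ell+\eta}\;\mathcal D.\tag{5.8}$$
The remaining part is
$$\frac1T\sum_W\psi(L_W)v_WG_W=\frac1{2\pi}\int_Z\Phi(\tilde g,\tilde g_1,\tilde L,\tilde L_1),$$
where
$$\Phi(g,g_1,L,L_1)=\psi(L)\,\frac gL\Big(g_1-\frac{gL_1}L\Big).$$

The map $(\beta,\alpha)\mapsto(\beta+\pi+2\alpha,-\alpha)$ preserves the measure on $Z$. It replaces a ray by the same chord of the source circle traversed from the other end. Thus it preserves $g$ and $L$ and replaces $r$ by $2R\cos\alpha-r$. Consequently it changes the sign of $g_1-gL_1/L$, and
$$\int_Z\Phi(g,g_1,L,L_1)=0.\tag{5.9}$$

The function $\Phi$ is quadratic in $(g,g_1)$. Its coefficients are bounded and Lipschitz on the bounded range of $(L,L_1)$, with a constant $C_\ell$ depending only on $R$ and $\ell$. Put $\Theta(\beta)=\int(g^2+g_1^2)\,d\alpha$. By (5.2), Lemma 5.2(a), and (5.9),
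$$\Big|\int_Z\Phi(\tilde g,\tilde g_1,\tilde L,\tilde L_1)\Big|\le C_\ell\Big(\eta^{3/4}\|e\|_{-1/2}^2+\int_{\mathbb T}q\,\Theta\Big).$$
For every $\beta$ we have $\Theta(\beta)\le C\|e\|^2$, while $\int\Theta\le C\mathcal D$. Therefore
$$\int q\,\Theta\le\Big(\int q^2\Theta\Big)^{1/2}\Big(\int\Theta\Big)^{1/2}\le C\sqrt\delta\,\|e\|\sqrt{\mathcal D}\le C\sqrt\eta\,\mathcal D.$$
With (5.8), the total is at most $(C\sqrt{\ell+\eta}+C_\ell\sqrt\eta)\mathcal D$. Choose $\ell$ first and then $\eta$. ∎

*Proof of Theorem 4.1.* If $Ae=0$, then $\mathcal D=0$, and $e=0$ by (5.4).

Let $\Pi$ be the unweighted average over pixels. On each pixel, the normalized measure $\mu_t$ has density $1+O(h)$ with respect to normalized area. Hence $\|\Pi_tu-\Pi u\|\le Ch\|u\|$. Also $\langle e,\Pi u\rangle=\langle e,u\rangle$. By (5.4) and (5.7),
$$\frac1T\sum_t\langle e,B_te\rangle\ge(1-\kappa-C\sqrt h)\,\mathcal D,\qquad\frac1T\sum_t\|B_te\|^2\le(1+Ch)\,\mathcal D.\tag{5.10}$$
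Take $\kappa=\epsilon/8$ and $h_0$ small. For $0<\lambda\le2-\epsilon$, expansion of the square gives
$$\frac1T\sum_t\|e-\lambda B_te\|^2\le\|e\|^2-\frac\epsilon2\lambda\mathcal D.\tag{5.11}$$
Apply this to $e=x^k-x^*$, conditionally on the past, and use (5.4). This proves (i).

For (ii), note that if $u$ is constant on the wedges of view $t$, then $\langle e,u\rangle=\int E_t(r_te)\,u\,d\mu_t$. So, with $\rho_t=C(\|E_t(r_te)\|+h\|e\|)$,
$$|\langle e,\Pi_tu\rangle|\le\rho_t\|u\|,\qquad\frac1T\sum_t\rho_t^2\le C\mathcal D.\tag{5.12}$$
Let $e$ be the error at the start of a sweep, let $e+u_i$ be the error after $i$ steps, and put $U=\max_{i\le T}\|u_i\|$. If the next view is $t$, then $u_{i+1}=u_i-\lambda B_te-\lambda B_tu_i$. Since $\|B_t\|\le C$,
$$U\le C\lambda T\sqrt{\mathcal D}+C\lambda TU.$$
Thus $U\le C\lambda T\sqrt{\mathcal D}$ when $\lambda T$ is small. We may assume that the first coefficient in (5.10) is at least $1/2$. Then
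$$\|e+u_T\|^2\le\|e\|^2-2\lambda\sum_t\langle e,B_te\rangle+C\lambda U\sum_t\rho_t+U^2\le\|e\|^2-\lambda T\mathcal D+C\lambda^2T^2\mathcal D.$$
For small $c$, (5.4) gives the estimate in (ii). The intermediate iterates converge too, because $U\le C\|e\|$. ∎

We turn to Theorem 4.2. The following fact is standard; compare Sakai [14]. Its proof uses a device of Hanke, Neubauer, and Scherzer [9].

**Lemma 5.5.** *Let the $P_t$ be orthogonal projections in a Hilbert space. For the controls and parameters of Theorem 4.2, the sequence $e^{k+1}=e^k-\lambda_kP_{t(k)}e^k$ has nonincreasing norm and converges to the orthogonal projection of $e^0$ onto $\bigcap_t\ker P_t$.*

*Proof.* Step $k$ decreases $|e^k|^2$ by $\lambda_k(2-\lambda_k)|P_{t(k)}e^k|^2$. Almost cyclicity then shows that $\delta_k=\max_t|P_te^k|$ is square summable. Given $m<m'$, choose $l\in[m,m']$ minimizing $\delta_l$. For $i\in\{m,m'\}$ we have $|\langle e^i-e^l,e^l\rangle|\le2\sum_{k\ge m}\delta_k^2$, and
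$$|e^i-e^l|^2=|e^i|^2-|e^l|^2-2\langle e^i-e^l,e^l\rangle.$$
So the sequence is Cauchy. Its limit lies in every $\ker P_t$, and all increments are orthogonal to the intersection of these kernels. ∎

In setting (L) we use the projective invariance of line integrals; see, e.g., [13]. On a line at distance $p$ from the origin, spherical arc length equals $\sqrt{\rho^2+p^2}\,w$ times Euclidean arc length. Regard the source $s=s_t$ as a point of $\mathbb S^d$, and write other points as $s\cos\vartheta+\theta\sin\vartheta$, with $\theta\in\mathbb S^{d-1}$ orthogonal to $s$. Then
$$P_tu(\theta)=\frac1\pi\int_0^\pi u(s\cos\vartheta+\theta\sin\vartheta)\,d\vartheta.$$

The choice (4.2) comes from the operator $(-\Delta_{\mathbb R^{d+1}})^{(d-1)/2}$. It lowers homogeneity by $d-1$ and commutes with translations, so it supplies the missing distance weight for all sources at once. We verify this directly.

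**Proposition 5.6.** *In setting* (L)*, each $P_t$ is bounded on $\mathcal H$. On $\mathcal H$ modulo constants it is an orthogonal projection for $|\cdot|_*$.*

*Proof.* Surface measure is $\sin^{d-1}\vartheta\,d\vartheta\,d\theta$. The embedding $\mathcal H\subset L^{2d}$ and Hölder's inequality show that $P_t:\mathcal H\to L^1(\mathbb S^{d-1})$ is bounded.

The spherical harmonics of degree $l$ are spanned by the functions
$$\sin^j\vartheta\;C^{(\nu)}_{l-j}(\cos\vartheta)\,Y(\theta),\qquad \nu=j+\tfrac{d-1}2,$$
where $Y$ is a spherical harmonic of degree $j\le l$ and $C^{(\nu)}_{l-j}$ is a Gegenbauer polynomial. We have $C^{(\nu)}_{2i}(z)=(-1)^i\frac{(\nu)_i}{i!}\,{}_2F_1(-i,i+\nu;\frac12;z^2)$. Termwise integration and the Chu–Vandermonde identity (see [2] for these facts) give, for $a>0$,
$$\int_0^\pi\sin^{2a-1}\vartheta\;C^{(\nu)}_{2i}(\cos\vartheta)\,d\vartheta=B\big(a,\tfrac12\big)\,\frac{(\nu)_i\,(\nu-a+\frac12)_i}{i!\,(a+\frac12)_i}.$$

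Let $j\ge2$ be even and $l=j+2i$. Up to a positive factor independent of $i$, the ratio of the integral with $a=(j+1)/2$ to that with $a=(j+d)/2$ is
$$\frac{(\frac{j+d-1}2)_i\,(\frac{j+d+1}2)_i}{(\frac j2)_i\,(\frac j2+1)_i}=\frac{\gamma_l}{\gamma_j}.$$
Regard $Y$, of degree $j$, as a function on $\mathbb S^d$ independent of $\vartheta$. It follows that, with a constant $c_j>0$,
$$\langle u,Y\rangle_*=c_j\int_{\mathbb S^{d-1}}(P_tu)\,Y\,d\theta\tag{5.13}$$
for every even polynomial $u$, the left side being a finite sum. The right side is a bounded functional on $\mathcal H$. Hence $Y\in\mathcal H$, and (5.13) holds on all of $\mathcal H$.

Modulo constants, let $u'$ be the orthogonal projection of $u$ onto the closed span of all these $Y$. Then $P_tu'=u'$ by continuity. By (5.13), the even function $P_t(u-u')$ is constant. Thus $P_tu=u'$ modulo constants, and the $L^1$ bound controls the constant. ∎

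**Lemma 5.7.** *In setting* (L)*, if $u\in\mathcal H$ and $P_tu$, $P_{t'}u$ are both constant, then they are equal.*

*Proof.* Put $m=d-1$. Choose coordinates in $\mathbb R^2\times\mathbb R^m$ in which the two sources are $(\cos\vartheta_i,\sin\vartheta_i,0)$, $i=1,2$, and call the constants $\kappa_i$. Let $U(\vartheta,\xi)$ be the value of $u$ in the direction $(\cos\vartheta,\sin\vartheta,\xi)$, multiplied by a smooth cutoff equal to $1$ for $|\xi|\le1$. Then $U\in L^2(0,\pi;H^{m/2}(\mathbb R^m))$.

Let $\varphi$ be a smooth radial probability density supported in the unit ball. Put $\varphi_a=a^{-m}\varphi(\cdot/a)$ and $F(\vartheta,a)=\int U(\vartheta,\xi)\varphi_a(\xi)\,d\xi$. The curves $\xi=\zeta\sin(\vartheta-\vartheta_i)$ are great circles through source $i$, with arc length $(1+O(|\zeta|^2))\,d\vartheta$. Averaging over $\zeta$ with density $\varphi_\tau$ gives
$$\pi\kappa_i=\int_0^\pi F\big(\vartheta,\tau|\sin(\vartheta-\vartheta_i)|\big)\,d\vartheta+O(\tau^{7/4}).$$
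For the error term we used $\int|U|\varphi_a\,d\xi\le Ca^{-1/4}\|U(\vartheta,\cdot)\|_{L^{4m}}$ and $H^{m/2}\subset L^{4m}$.

Plancherel's theorem and Cauchy's inequality give
$$|F(\vartheta,a)-F(\vartheta,a')|\le C\big(1+|\log(a/a')|\big)\|U(\vartheta,\cdot)\|_{H^{m/2}}.$$
By density of smooth functions, for almost every $\vartheta$ the left side tends to zero as $a,a'\to0$ with fixed ratio. Since $\log|\sin|$ is square integrable, dominated convergence as $\tau\to0$ yields $\kappa_1=\kappa_2$. ∎

*Proof of Theorem 4.2.* In setting (P), write $y=s_t+r\theta$. Then $|y_d|^{1-d}dy=|\theta_d|^{1-d}dr\,d\theta$, so averaging over $r$ is an orthogonal projection in $\mathcal H$. Lemma 5.5 applies.

In setting (L), apply Lemma 5.5 modulo constants. The mean-zero part $u^k$ of $e^k$ converges in $\mathcal H$ to some $u$ for which every $P_tu$ is constant. By Lemma 5.7 these constants have a common value $\kappa$. Write $e^k=u^k-\kappa+c_k$. Taking means in (3.2) gives $c_{k+1}=(1-\lambda_k)c_k+o(1)$, so $c_k\to0$. Hence $e^k\to u-\kappa\in\bigcap_t\ker P_t$.

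In both settings, $\lim e^k-e^0$ is orthogonal to $\bigcap_t\ker P_t$, which gives the minimum property. The minimizer is unique because $|\cdot|_*$ is a norm on this intersection. ∎

*Proof of Theorem 4.3.* Use coordinates $(\xi,\zeta)$ with $s_i=(\xi_i,0)$, $i=1,2$. Let $I$ be the chord $\Omega\cap\{\zeta=0\}$, and put $\tau_i=|\xi-\xi_i|$. For small $a>0$, define on $\Omega$
$$\phi_i=(\tau_i/\zeta)^{1/2}\quad\text{if }a^2<\zeta/\tau_i<a,\qquad \phi_i=0\quad\text{otherwise}.$$
With $J=\log(1/a)$, as $a\to0$,
$$J^{-1}\|u\phi_1-v\phi_2\|^2\to\int_I(u\sqrt{\tau_1}-v\sqrt{\tau_2})^2\,d\xi.\tag{5.14}$$
This form in $(u,v)\in\mathbb R^2$ is positive definite, because $\tau_1/\tau_2$ is not constant. Let $m_1$ and $m_2$ be the means over $I$ of $\sqrt{\tau_2/\tau_1}$ and $\sqrt{\tau_1/\tau_2}$. For the same reason, Cauchy's inequality is strict and gives $m_1m_2>1$.

Clearly $P_i\phi_i=\phi_i$. We claim that, up to errors of norm $o(\sqrt J)$,
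$$P_1\phi_2=m_1\phi_1,\qquad P_2\phi_1=m_2\phi_2,\qquad P_t\phi_i=0\quad(t\ge3).\tag{5.15}$$

On a ray $\zeta=z\tau_1$ with $Ca^2<z<a/C$, we have $\phi_2=z^{-1/2}\sqrt{\tau_2/\tau_1}$, and the chord tends uniformly to $I$. The two transitional ranges of $z$ contribute $O(1)$ to the squared norm. This proves the first relation, and the second is symmetric.

For the third, let $S$ be the support of $\phi_i$. Since $P_t$ is a conditional expectation for a measure comparable to area,
$$\|P_t\phi_i\|^2\le C\int\phi_i^2\,P_t1_S.$$
Here $P_t1_S\le1$. Because $s_t$ is off the line, $P_t1_S=O(a)$ on the part of $S$ above any fixed compact subinterval of $I$. The rest of $S$ carries an arbitrarily small fraction of $\int\phi_i^2$ when this subinterval is nearly all of $I$ and $a$ is small. This proves (5.15).

The $P_t$ are bounded. So, for any fixed number of steps, an error $u\phi_1-v\phi_2$ evolves, up to $o(\sqrt J)$, by
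$$u\leftarrow u-\lambda(u-m_1v)\quad\text{for view 1},\qquad v\leftarrow v-\lambda(v-m_2u)\quad\text{for view 2},$$
and is unchanged by the other views. Consider
$$Q=2m_1m_2uv-m_2u^2-m_1v^2.$$
The two steps increase $Q$ by $\lambda(2-\lambda)m_2(u-m_1v)^2$ and $\lambda(2-\lambda)m_1(v-m_2u)^2$, respectively.

Start from $(\sqrt{m_1},\sqrt{m_2})$, where $Q>0$. The two residuals determine $(u,v)$, since $m_1m_2\ne1$, and each step has length at most twice its residual. Thus $K$ almost cyclic steps increase $Q$ by at least a fixed multiple of $u^2+v^2$, and hence of $Q$. Under random control, one step does so in conditional expectation. Therefore $\mathbb E(u_k^2+v_k^2)\ge c\gamma^k$ with $\gamma>1$. Let $a\to0$ for each fixed $k$ and use (5.14). ∎

## 6. The inconsistent case

We return to the fan-beam strip matrix and allow arbitrary $b$. For a pixel function $x^*$, define its weighted misfit $\sigma$ by
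$$\sigma^2=\frac\Delta T\sum_t(b^t-A_tx^*)^\top M_t\,(b^t-A_tx^*).$$
It may include both noise and discretization error.

**Theorem 6.1.** *Assume* (4.1)*, random control, and $\lambda_k=\lambda\in(0,2-\epsilon]$. There are $c',C'>0$, depending only on $R$ and $\epsilon$, such that for all $b$, $x^*$, and $x^0$,*
$$\mathbb E\|x^k-x^*\|^2\le(1-c'\lambda h)^k\|x^0-x^*\|^2+C'\sigma^2/h.$$

*Proof.* Let $n_t$ be the function whose values on the wedges of view $t$ are the entries of $M_t(b^t-A_tx^*)$. Then $T^{-1}\sum_t\|n_t\|^2\le C\sigma^2$, and a step maps the error $e$ to $e-\lambda B_te+\lambda\Pi_tn_t$. By (5.10)–(5.12), the mean squared norm of the latter is at most
$$\|e\|^2-\frac\epsilon2\lambda\mathcal D+C\lambda\sigma\sqrt{\mathcal D}+C\lambda\sigma^2\le\|e\|^2-\frac\epsilon4\lambda\mathcal D+\frac C\epsilon\lambda\sigma^2.$$
Use (5.4) and sum the geometric series. ∎

The factor $1/h$ has the right order. If $u$ is the indicator of a central pixel and $b=A(x^*+u)$, then $\sigma^2\le Ch\|u\|^2$, while the iterates converge to $x^*+u$.

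## 7. Applications

*Example 7.1* (the gain from using blocks). Take $T$ and $1/\Delta$ proportional to $N$, as (4.1) permits, and $\lambda=1$. Under random control, SART reduces the mean square error by a factor $\varepsilon\le1/2$ in $O(\log(1/\varepsilon))$ sweeps.

Compare the fully simultaneous iteration [3, (7.21)], one step of which costs a sweep. For a central pixel $j$, the $j$th diagonal entry of $D^{1/2}A^\top MAD^{1/2}$ is at most the largest ratio of an entry in column $j$ to its row sum. This ratio is $O(h)$, and hence so is the smallest eigenvalue. With relaxation in $(0,2)$, that method therefore needs at least order $N\log(1/\varepsilon)$ steps in the worst case.

The rate in Theorem 4.1(i) cannot be improved in order. After $k$ steps, the error map is the identity on a subspace of codimension at most $k\pi/\Delta$. Its squared Frobenius norm is thus at least $N^2-k\pi/\Delta$. So some nonzero initial error has $\mathbb E\|e^k\|^2\ge(1-O(kh))\|e^0\|^2$.

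*Example 7.2* (constraints). Theorems 4.1(i) and 6.1 remain valid if each step is followed by the Euclidean projection onto a closed convex set containing $x^*$, since that projection does not increase the error. This covers nonnegativity and box constraints.

*Example 7.3* (planar source paths). Suppose that $d=3$ and that the plane of the sources misses $\overline\Omega$, as in planar tomosynthesis and laminography. Then $\mathcal H=L^2(\Omega)$ with an equivalent norm. Theorem 4.2 gives convergence of the unwindowed continuous SART for every square integrable object and starting image. If the plane cuts $\Omega$, as in a circular cone-beam scan, the theorem applies when, for instance, $|e^0(y)|\le C|y_3|^a$ with $a>1/2$.

*Example 7.4* (arbitrary source paths). Let $x^*\in H^1(\mathbb R^3)$ have compact support, let $x^0=0$, and take any finite set of sources, for example on a helix. With the Lorentzian window, and for the controls and parameters of Theorem 4.2, continuous SART converges to the solution $x$ for which $x/w$ has least spherical Dirichlet energy. The algorithm thus performs Sobolev regularization although it computes no derivatives.

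Several cases remain open. We have not computed the constants in (4.1), so we do not claim that a particular scanner satisfies it. Theorem 4.1 does not cover a prescribed cyclic order with $\lambda=1$, short scans, or matrices built from one line per detector cell. Theorem 4.2 does not cover noncoplanar sources without the window.
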